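# Two Loops with Layer Normalization Can Replace Logarithmic Depth in Principal Component Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Zhang and Cao (2026) proved that a looped linear transformer with layer normalization (LN) learns the power method, and that it outperforms an unnormalized model trained on the same layerwise target. That gap compares two outcomes of training: the learned weights predict the same direction if LN is deleted. We determine how large the gap can be when the unnormalized model may use any weights.

We construct a distribution in dimension $d$, satisfying their assumptions, on which two loops of their architecture have angular loss $O(d^{-1/2})$. Every unnormalized linear transformer of depth $L$, with any width, any number of heads and untied weights, has loss at least $1-3^{L+1}/d$ on it. Among distributions with a fixed spectrum, this separation is optimal up to two layers. A logarithmic separation also holds on a family from their experiments, where gradient descent on one weight block turns the power method into inverse iteration. Finally, we give a second distribution, with the same covariance law as the first, on which rotation-equivariant weights need depth $\Omega(\log d)$ even with LN.

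## 1 Introduction

Transformers are often explained by identifying their layers with steps of a numerical algorithm. Eigenvector computation is a convenient test case, and several constructions implement power or subspace iteration (Giannou et al., 2023; Cheng et al., 2025; He et al., 2025).

Wu et al. (2026) brought training and normalization into this picture. Their looped linear transformer with LN converges under gradient descent to the power method. Under layerwise supervision, its unnormalized counterpart converges to a slower iteration. In both cases the prediction is parallel to $(I+\rho XX^\top)^La$, where $X$ is the data matrix and $a$ is the query. LN changes which value of $\rho$ training selects, but for a given $\rho$ it has no effect on the direction.

This leaves open whether LN permits predictions that no unnormalized weights can match. We show that it does, and we find the largest possible saving in depth. The saving comes from normalizing the *data* tokens, which the power-method solution never changes.

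**Contributions.**

- We show that two loops with LN apply a rational filter to the query (Theorem 4.1). On the orthogonal data used by Wu et al., this filter performs inverse iteration, and gradient descent finds a suitable shift in polynomially many steps (Theorem 4.2).
- We prove average-case lower bounds for all unnormalized linear transformers, together with a matching construction (Theorem 4.3). The resulting separation is $2$ versus $\log_3d-O(1)$ layers. It holds even when every data token is nearly orthogonal to the principal component.
- We prove two logarithmic lower bounds in the presence of LN, with no restriction on weight magnitude or precision (Theorems 4.4 and 4.5). In particular, the law of $XX^\top$ does not determine the depth that a model with LN needs.

The table gives the depth needed for loss below $1/4$ when $d$ is large. The distributions and weight classes are defined in Section 3. The last two distributions have the same law of $XX^\top$.

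| Model | Ladder | Spiked frame | Cycle frame |
|---|---|---|---|
| Power method | $\Omega(d)$ | $\Omega(d^2)$ | $\Omega(d^2)$ |
| No LN, arbitrary weights | $\ge\frac12\log_3d-O(1)$ | $\log_3d\pm O(1)$ | $\log_3d\pm O(1)$ |
| LN, block-scalar weights | $2$ | $2$ | $\Omega(\log d)$ |

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $S=XX^\top$ for the covariance, and $Z$ for the cyclic shift of $\mathbb R^k$, whose coordinates are indexed by $\mathbb Z_k$. A vector in $\mathbb R^{2d}$ is written $(p;q)$ with $p,q\in\mathbb R^d$. Throughout, $d\ge3$.

## 2 Related Works

**Transformers and spectral methods.** The closest work is Wu et al. (2026), whose architecture and data assumptions we retain. Li and Altafini (2026) study a dynamical analogy between attention layers and the power method. Cheng et al. (2025) show that linear attention can build matrix polynomials of degree exponential in depth, an idea that we use for our matching upper bound. Inverse iteration is classical (Parlett, 1998).

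**Expressive power of normalization.** LN has been used to sharpen predictions on formal languages (Chiang and Cholak, 2022), to test equality (Merrill and Sabharwal, 2024), and as the only nonlinearity of a classifier (Ni et al., 2024). We know of no earlier separation for principal component prediction that holds against all unnormalized weights.

**Depth lower bounds.** Gatmiry et al. (2024) prove logarithmic depth bounds for unnormalized in-context regression by rescaling the input. Unit-norm columns exclude this rescaling, and our loss ignores the length of the output. We instead move the covariance along an isospectral family and count dimensions. Similar counting appears in quantum query complexity (Farhi et al., 1999).

Ye et al. (2025) obtain a $3^L$ locality bound for graph connectivity with nonnegative weights. Theorem 4.5 combines this kind of locality with the adversarial choice of basis of Nemirovski and Yudin (1983). Matrix-vector query bounds for principal components (Simchowitz et al., 2018) do not apply here, because attention multiplies whole matrices.

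## 3 Preliminaries

### 3.1 Principal Component Prediction

The input consists of $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ with unit columns and an independent uniform unit vector $a$. Let $\mathcal V(X)$ be the leading eigenspace of $S$. We score a prediction $y$ by

$$\mathcal L=\mathbb E\,\sin^2\angle(y,\mathcal V(X)),$$

with the sine set to $1$ when $y=0$. This equals the squared-distance loss of Wu et al. for unit outputs, and their out-of-distribution theorems use the same angle. It gives no reward for shrinking the output and no penalty for an incorrect length.

Our distributions have the form $X=RU$, where $R$ is Haar orthogonal and $U$ is a fixed matrix of rank $d$ with unit columns. Wu et al. verify that all such distributions satisfy their assumptions.

**Example 3.1 (Orthogonal data).** The matrix $U$ contains $m_i\ge1$ copies of the $i$th basis vector, and the largest multiplicity is unique. The eigenvalues of $S$ are the $m_i$. These are instances of Task 2 of Wu et al. We call the case $m_i=i$ the *ladder*.

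**Example 3.2 (Two frames with one covariance).** Let $d\ge27$ be a power of $3$, and put $k=d/3$ and $n=4k$. Define

$$\Sigma=(2I_k+Z+Z^\top)\oplus I_{2k}.$$

The first summand has eigenvalues $\mu_j=2+2\cos(2\pi j/k)>0$. The leading eigenvalue $\mu_0=4$ is simple, with eigenvector $v=k^{-1/2}\sum_{i\in\mathbb Z_k}e_i$. Since $\mu_{k/3}=1$, the matrix $\Sigma$ has $(k+1)/2$ distinct eigenvalues.

The *cycle frame* contains two copies of each $(e_i+e_{i+1})/\sqrt2$ and one copy of each basis vector of the second summand.

For the other frame we use the standard harmonic construction. Given orthonormal vectors $v,f_1,f_1',\dots,f_J,f_J'$ and nonnegative weights such that $N=\nu_0+2\sum_{j=1}^J\nu_j$ is an integer larger than $2J$, put

$$x_s=\sqrt{\frac{\nu_0}{N}}\,v+\sum_{j=1}^J\sqrt{\frac{2\nu_j}{N}}\left(\cos\frac{2\pi js}{N}\,f_j+\sin\frac{2\pi js}{N}\,f_j'\right),\qquad s\in\mathbb Z_N.\tag{1}$$

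These are unit vectors. By orthogonality of the discrete Fourier basis,

$$\sum_sx_sx_s^\top=\nu_0vv^\top+\sum_{j=1}^J\nu_j(f_jf_j^\top+f_j'f_j'^\top).$$

The *spiked frame* is the union of two such groups.

- Group A uses $\nu_0=4$ and $k$ pairs spanning the second summand, each with weight $1$. It has $2k+4$ columns.
- Group B uses $\nu_0=0$ and, for $1\le j\le(k-1)/2$, the two eigenvectors of the first summand with eigenvalue $\mu_j$, with weight $\mu_j$. It has $2k-4$ columns.

Both frames satisfy $UU^\top=\Sigma$. In both, every column satisfies $\langle x,v\rangle^2\le6/d$.

### 3.2 Transformer Architecture

**Looped transformer with LN.** The model of Wu et al. has input columns $(x_j;0)$ and $(0;a)$, and iterates

$$E\leftarrow\mathrm{LN}(E+VEE^\top WE),\qquad V,W\in\mathbb R^{2d\times2d}.\tag{2}$$

Here LN divides each nonzero column by its norm, and we let it fix a zero column. The prediction $y_L$ is the lower half of the last column after $L$ loops.

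Weights are *block-scalar* if every $d\times d$ block is a multiple of $I_d$. These are the weights that commute with simultaneous orthogonal transformations of the two halves. By the Schur's lemma argument of Wu et al., population gradient descent on rotation-invariant data preserves this class wherever the gradient exists.

**Unnormalized transformer.** We allow a much larger class without LN. Its input columns are $Ax_j$ and $Ba$, for arbitrary linear maps into a space of arbitrary dimension. Layer $\ell$ computes

$$E\leftarrow K_\ell E+\sum_hV_{\ell h}EE^\top W_{\ell h}E,\tag{3}$$

with arbitrary matrices and any number of heads. The prediction is an arbitrary linear function of the last column. This class includes (2) with LN removed.

## 4 Main Result

We first give the construction, then compare it with unnormalized models, and finally bound what LN can achieve. Proofs are in the appendices.

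### 4.1 Two Loops with LN

For $\beta\in\mathbb R$ and $\varepsilon>0$, take

$$V=\begin{pmatrix}-\beta I&-I\\ \varepsilon I&\varepsilon^{-2}I\end{pmatrix},\qquad W=\begin{pmatrix}I&0\\0&-\varepsilon^2I\end{pmatrix},\tag{4}$$

and define

$$F_\varepsilon=\sum_{j=1}^n\frac{Sx_jx_j^\top(I-\beta S)}{\|(I-\beta S)x_j\|^2+\varepsilon^2\|Sx_j\|^2}.$$

**Theorem 4.1.** *The two-loop model with weights (4) has the following properties.*

1. *If no $(I-\beta S)x_j$ vanishes and $F_0a\ne0$, then $y_2\to F_0a/\|F_0a\|$ as $\varepsilon\to0$. On orthogonal data, $F_0=S^2(I-\beta S)^{-1}$.*
2. *On the spiked frame, $\beta=1$ and any $\varepsilon\le1/d$ give $\mathcal L\le44/\sqrt d$.*

On orthogonal data each token is an eigenvector, so division by token norms inverts the shifted covariance. On the spiked frame, $I-S$ sends every token of group A to a short multiple of the principal component. LN restores these tokens to unit length, which multiplies their contribution to the covariance by order $d$. Group B is rescaled by only a constant.

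At $\beta=0$, the limit in part 1 is two steps of the power method. On orthogonal data, training improves on this starting point without being told the spectrum.

**Theorem 4.2.** *Consider any distribution in Example 3.1. Let $0<\alpha<1$ and $\tau=\alpha/(8n^2\sqrt d)$. Initialize at (4) with $\beta=0$ and $\varepsilon\le\tau^2$. Run gradient descent on the two-loop loss $\mathcal L$ over the upper-left block $V_{11}\in\mathbb R^{d\times d}$, with the other blocks fixed and step size $0<\eta\le2d\tau^2$. Then some iterate within $16d^2/(\eta\alpha^3)$ steps has loss at most $\alpha$.*

Training keeps $V_{11}=-\beta I$ and moves the shift $1/\beta$ down toward the largest eigenvalue. For comparison, the power method has loss at least $1/3$ on the ladder for every $L\le d/2$ (Lemma F.2).

### 4.2 Transformer without LN

**Theorem 4.3.** *Every unnormalized transformer of depth $L$ satisfies*

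$$\mathcal L\ge1-\frac{3^{L+1}}d\quad\text{on the spiked and cycle frames},\qquad \mathcal L\ge1-\frac{3^L}{\sqrt d}\quad\text{on the ladder}.$$

*Conversely, if $S$ has a fixed spectrum with $s$ distinct eigenvalues, some unnormalized transformer has zero loss whenever $3^L\ge2s-1$.*

On the spiked frame, the least depth giving zero loss without LN is therefore exactly $\log_3d-1$. Every smaller depth has loss at least $2/3$, whereas two loops with LN have loss $O(d^{-1/2})$.

Neither side of this separation has much room to improve. Every fixed spectrum can be handled without LN in $\log_3d+1$ layers when $d$ is a power of $3$. One loop with LN cannot suffice, since a final normalization does not change the predicted direction and Theorem 4.3 applies.

### 4.3 Lower Bounds for Transformers with LN

The target, the power method and every model of the form (3) depend on $X$ only through $S$. They treat the two frames identically. For models with LN, the two frames require different depths.

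**Theorem 4.4.** *There is an absolute constant $C$ such that, on the cycle frame, every depth-$L$ model (2) with $L\ge1$ and block-scalar weights satisfies*

$$\mathcal L\ge1-C^L/\sqrt d.$$

*The weights may differ between layers.*

Locality alone does not prove this. The query overlaps every token, so it can transmit real numbers around the whole cycle in one layer. We treat these messages as free parameters and control all their possible values by a VC-dimension bound.

The out-of-distribution guarantees of Wu et al. allow arbitrary unit-column data and any query not orthogonal to the leading eigenspace. In that setting we obtain the base $3$ for arbitrary weights.

**Theorem 4.5.** *Let $L\ge1$, $k\ge3$ and $d\ge10(L+1)^2k$, and let $n$ be a multiple of $k$. For all $V,W\in\mathbb R^{2d\times2d}$ there are a unit-column matrix $X\in\mathbb R^{d\times n}$ and a unit query $a$ with the following properties. The relative eigengap $1-\lambda_2/\lambda_1$ of $S$ is $\sin^2(\pi/k)$, its leading unit eigenvector satisfies $\langle v,a\rangle^2=1/k$, and the model (2) has*

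$$\sin^2\angle(y_L,v)\ge1-3^L/k.$$

Thus constant accuracy on all such inputs requires $\log_3d-O(\log\log d)$ loops, with or without advance knowledge of the spectrum.

## 5 Conclusions and Limitations

LN can reduce the depth of principal component prediction from $\log_3d-O(1)$ to two. Against unrestricted unnormalized linear transformers, this is the largest possible reduction for a fixed spectrum. Whether it occurs depends on how the covariance is divided among the tokens.

The two-loop solution is adapted to its distribution through $\beta$ and does not have the general out-of-distribution guarantee of the power method. Theorem 4.2 trains one block and guarantees a good iterate; it makes no claim about training all blocks. The class (3) excludes biases, positional encodings, softmax and nonlinear MLPs. The constant in Theorem 4.4 is not optimized, and Theorem 4.5 chooses the input after the weights. We report no experiments, and we leave open whether LN saves depth on independent uniform columns.

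## A Proof of Theorem 4.1

We compute the two layers exactly and then evaluate the result on each family.

**Step 1: The forward pass.** Initially $EE^\top=\operatorname{diag}(S,aa^\top)$, so

$$VEE^\top W=\begin{pmatrix}-\beta S&\varepsilon^2aa^\top\\ \varepsilon S&-aa^\top\end{pmatrix}.$$

The query becomes $(\varepsilon^2a;0)$ and is normalized to $(a;0)$. Data token $j$ becomes

$$(p_j;q_j)=\frac{((I-\beta S)x_j;\ \varepsilon Sx_j)}{N_j},\qquad N_j^2=\|(I-\beta S)x_j\|^2+\varepsilon^2\|Sx_j\|^2>0.$$

Put $P=\sum_jp_jp_j^\top$. Then $\|P\|\le n$ and $\sum_jq_jp_j^\top=\varepsilon F_\varepsilon$. In the second layer,

$$EE^\top W(a;0)=((I+P)a;\ \varepsilon F_\varepsilon a).$$

Hence $\varepsilon$ times the last column before normalization is

$$\Big(\varepsilon\big[a-\beta(I+P)a-\varepsilon F_\varepsilon a\big];\ \ F_\varepsilon a+\varepsilon^2(I+P)a\Big).\tag{5}$$

This tends to $(0;F_0a)$. On orthogonal data, an eigenvector with eigenvalue $\lambda$ occurs as a column $\lambda$ times. Each occurrence contributes $\lambda/(1-\beta\lambda)$ to the corresponding eigenvalue of $F_0$. This proves part 1.

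**Step 2: The spiked frame.** By equivariance, take $R=I$. In (1), the squared projection onto each plane is independent of $s$. Thus $N_j$ takes a single value $N_A$ on group A and a single value $N_B$ on group B. Since $\varepsilon\le1/k$ and $k\ge9$,

$$N_A^2\le\frac{9\cdot4}{2k+4}+16\varepsilon^2\le\frac{20}k.$$

The averages of $\mu_j,\mu_j^2,\mu_j^3$ over $\mathbb Z_k$ are $2,6,20$. Therefore

$$N_B^2\ge\frac{\sum_{j\ne0}\mu_j(1-\mu_j)^2}{2k-4}=\frac{10k-36}{2k-4}\ge3.$$

Let $\Pi_B$ project onto the span of group B. Then

$$F_\varepsilon=-\frac{48}{N_A^2}vv^\top+\frac{\Sigma^2(I-\Sigma)\Pi_B}{N_B^2}.$$

The coefficient $\kappa=48/N_A^2$ is at least $4d/5$. The second term has norm at most $48/3=16$, and $\varepsilon^2\|I+P\|\le1$. By (5), $y_2$ is a positive multiple of $-\kappa\langle v,a\rangle v+e$ with $\|e\|\le17$.

For $u\ne0$ we have $\sin\angle(u+e,u)\le\|e\|/\|u\|$. Hence the sine of the prediction error is at most $22/(d|\langle v,a\rangle|)$, and Lemma F.1 gives $\mathcal L\le44/\sqrt d$. ∎

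## B Proof of Theorem 4.2

We estimate the filter, reduce the gradient to a scalar, and bound the progress of each step.

Let $\lambda_1>\lambda_2\ge\dots\ge\lambda_d\ge1$ be the multiplicities, and put $\delta_i=1/\lambda_i-\beta$. We work in the region $\beta\ge0$, $\delta_1\ge\tau$, which contains the initialization. There $\tau\le\delta_i\le1$ for all $i$.

**Step 1: The filter.** By (5), the prediction has eigenbasis coordinates proportional to $f_ic_i$, where $c_i$ are the coordinates of $a$ and

$$f_i=\frac{\lambda_i}{\delta_i}b_i,\qquad b_i=\frac{\delta_i^2(1+\varepsilon^2\delta_i)}{\delta_i^2+\varepsilon^2}+\frac{\varepsilon^2\delta_i}{\lambda_i}.$$

Since $\varepsilon\le\delta_i/2$, we have $3/4\le b_i\le3/2$ and

$$0\le\frac{\partial b_i}{\partial\delta_i}\le\frac54\cdot\frac{2\varepsilon^2}{\delta_i^3}+2\varepsilon^2\le\frac{9\varepsilon^2}{2\delta_i^3}.$$

Consequently $\varphi_i=\partial_\beta\log f_i$ lies in $[1/\delta_i-6\tau,\,1/\delta_i]$, where $6\tau\le1/2$. For $j\ge2$, the bounds $\delta_i\le1/\lambda_i$ give

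$$\frac1{\delta_1}-\frac1{\delta_j}=\frac{1/\lambda_j-1/\lambda_1}{\delta_1\delta_j}\ge\lambda_1-\lambda_j\ge1.$$

Also $\delta_j\ge\max\{\delta_1,n^{-2}\}$. It follows that

$$\frac12\le\varphi_1-\varphi_j\le\frac1\tau,\qquad \frac{f_j}{f_1}\le\min\{2,\,2n^2\delta_1\}.\tag{6}$$

Lemma F.1 now gives $\mathcal L\le4n^2\sqrt d\,\delta_1$. In particular,

$$\mathcal L\le\alpha\quad\text{whenever }\tau\le\delta_1\le2\tau.\tag{7}$$

**Step 2: The gradient.** In this region, the first-layer columns and the final prediction are nonzero for every $(R,a)$. By compactness, the loss is differentiable in $V_{11}$ near $-\beta I$, and we may differentiate under the expectation.

The loss is invariant under $V_{11}\mapsto QV_{11}Q^\top$ for orthogonal $Q$. Its gradient at $-\beta I$ thus commutes with every such $Q$ and is a scalar matrix. Taking its trace shows that gradient descent reduces to

$$\beta\leftarrow\beta-\frac\eta d\,\mathcal L'(\beta).$$

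Put $\pi_i=c_i^2f_i^2/\sum_jc_j^2f_j^2$. As in the scalar analysis of Wu et al.,

$$\mathcal L=\mathbb E(1-\pi_1),\qquad -\mathcal L'=2\,\mathbb E\sum_{j\ge2}\pi_1\pi_j(\varphi_1-\varphi_j).$$

By (6),

$$\mathbb E[\pi_1(1-\pi_1)]\le-\mathcal L'\le\frac1{2\tau}.$$

**Step 3: Progress.** Suppose that $\mathcal L>\alpha$. By (6), $\pi_1\ge c_1^2/4$. By Lemma F.1, the event $|c_1|\le\alpha/(2\sqrt d)$ has probability at most $\alpha/2$. Hence

$$-\mathcal L'\ge\frac{\alpha^2}{16d}\cdot\frac\alpha2.$$

The next step increases $\beta$ by at least $\eta\alpha^3/(32d^2)$ and at most $\tau$. By (7), $\delta_1>2\tau$ before the step, so the new iterate remains in the region. Throughout the region, $\beta<1/\lambda_1\le1/2$. There can therefore be at most $16d^2/(\eta\alpha^3)$ steps before the loss first falls to $\alpha$ or below. ∎

## C Proof of Theorem 4.3

The lower bounds follow from one lemma, applied to two families of matrices.

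**Lemma C.1.** *Let $X=RU$ have a simple leading eigenvalue. Let $S(\theta)=S_0+S_1\cos\theta+S_2\sin\theta$, with $\theta$ random, be almost surely orthogonally similar to $UU^\top$. Write $v(\theta)$ for its leading unit eigenvector and $M=\mathbb E\,v(\theta)v(\theta)^\top$. Every unnormalized transformer of depth $L$ satisfies $\mathcal L\ge1-3^L\|M\|$.*

*Proof.* Write the state as $G_\ell E^{(0)}$, with $G_0=I$. Then

$$G_{\ell+1}=K_\ell G_\ell+\sum_hV_{\ell h}G_\ell\,\Omega\,G_\ell^\top W_{\ell h}G_\ell,\qquad \Omega=ASA^\top+Baa^\top B^\top.$$

For fixed $a$, the output is therefore polynomial in $S$. Its degree is at most $D_L$, where $D_0=0$ and $D_{\ell+1}=3D_\ell+1$. Thus $D_L=(3^L-1)/2$.

Take $\theta$ independent of $(R,a)$. The matrix $RS(\theta)R^\top$ has the law of $S$, so we may use it to evaluate the loss. Fix $R$ and $a$. The output is then a vector-valued trigonometric polynomial in $\theta$ of degree at most $D_L$. All its values lie in the span of its $2D_L+1=3^L$ coefficients. If $\Pi$ projects onto that span, then

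$$\mathbb E_\theta\cos^2\angle(y,Rv(\theta))\le\mathbb E_\theta\|\Pi Rv(\theta)\|^2=\operatorname{tr}(\Pi RMR^\top)\le3^L\|M\|.$$

Average over $R$ and $a$. ∎

**The two frames.** Take

$$S(\theta)=\operatorname{diag}\big(2+2\cos(\theta-2\pi i/k)\big)_{i\in\mathbb Z_k}\oplus I_{2k},$$

with $\theta=2\pi j/k$ and $j$ uniform in $\mathbb Z_k$. Its spectrum is that of $\Sigma$, and its leading eigenvector is $e_j$. Hence $\|M\|=1/k=3/d$.

**The ladder.** We use the classical spin representation. Put $N=d-1$ and identify $\mathbb R^d$ with the symmetric tensors in $(\mathbb R^2)^{\otimes N}$. Let $u=(\cos(\theta/2),\sin(\theta/2))$, with $\theta$ uniform on $[0,2\pi)$, and set

$$S(\theta)=I+\sum_{r=1}^N I^{\otimes(r-1)}\otimes uu^\top\otimes I^{\otimes(N-r)}.$$

This is affine in $\cos\theta$ and $\sin\theta$. The symmetrization of $u^{\otimes r}\otimes(u^\perp)^{\otimes(N-r)}$ has eigenvalue $r+1$. The spectrum is therefore $1,\dots,d$, and $v(\theta)=u^{\otimes N}$.

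With $w=(1,-\mathrm i)/\sqrt2$, we have $u=(e^{\mathrm i\theta/2}w+e^{-\mathrm i\theta/2}\bar w)/\sqrt2$. Expanding gives

$$v(\theta)=2^{-N/2}\sum_{r=0}^N\binom Nr^{1/2}e^{\mathrm i(r-N/2)\theta}w_r$$

for fixed orthonormal complex vectors $w_r$. Hence the eigenvalues of $M$ are $2^{-N}\binom Nr$. With $m=\lceil N/2\rceil$, the largest is

$$\prod_{j=1}^m\frac{2j-1}{2j}\le\prod_{j=1}^m\sqrt{\frac{2j-1}{2j+1}}=\frac1{\sqrt{2m+1}}\le\frac1{\sqrt d}.$$

**The converse.** Use two groups of coordinates, each consisting of $d$-dimensional blocks indexed by $0,\dots,D_L$. We maintain the following invariant after $\ell$ layers. For $p\le D_\ell$, data token $j$ holds $S^px_j$ in block $p$ of the first group, and the query holds $S^pa$ in block $p$ of the second. All other entries are zero.

A head whose values and keys read blocks $p$ and $q$ of the first group forms $\sum_jS^px_j(S^qx_j)^\top=S^{p+q+1}$. It can apply this matrix to block $r$ of either group and write to block $p+q+r+1$ of that group. Every index in $(D_\ell,3D_\ell+1]$ has this form with $p,q,r\le D_\ell$. One head per new block therefore preserves the invariant.

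The readout can now produce $f(S)a$ for any polynomial $f$ of degree at most $D_L$. If $D_L\ge s-1$, choose $f$ with the $s-1$ nonleading eigenvalues as its roots. The output is almost surely a nonzero vector in $\mathcal V(X)$. ∎

## D Proof of Theorem 4.4

We first prove a lower bound for a simple class of programs on the cycle. We then show that the transformer is such a program.

By equivariance, take $R=I$ and $a=g/\|g\|$ with $g$ standard Gaussian. Split $g$ into $g^{(1)},g^{(2)},g^{(3)}\in\mathbb R^k$, where the first part carries the cycle.

A *program* constructs vectors in $\mathbb R^k$, each labelled even or odd. It starts with the three odd vectors $g^{(b)}$. One step does one of the following:

- introduces an even vector with all entries equal to a fixed constant;
- adds two vectors with the same label, keeping that label;
- multiplies two vectors entrywise, with the usual parity rule;
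- takes an entrywise reciprocal, with $1/0=0$, or applies $Z^{\pm1}$, keeping the label;
- *broadcasts* an even vector, replacing each entry by the sum of all entries. The result is even.

We use two standard facts.

- A class of sets with $p$ real parameters, whose membership test uses $t$ arithmetic operations and comparisons, has VC dimension $O(pt)$ (Goldberg and Jerrum, 1995).
- For a class of VC dimension $D\ge1$ and $m$ i.i.d. samples, the expected largest deviation of a count from its mean is $O(\sqrt{Dm})$ (Vershynin, 2018, Theorem 8.3.23).

**Lemma D.1.** *If a program of length $T\ge1$ produces an odd vector $y$, then $\mathbb E\cos^2\angle(y,\mathbf 1)=O(T^2/\sqrt k)$.*

*Proof.* We may assume $2T+1\le k$, since otherwise the bound is trivial. Replace the value of every constant and every broadcast by a free parameter, and collect these in $w\in\mathbb R^T$. Entry $i$ of the output becomes $\Phi(\xi_i;w)$, where $\xi_i$ consists of the Gaussian inputs within cyclic distance $T$ of $i$. The actual output corresponds to some $w=w(g)$.

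The function $\Phi$ does not depend on $i$. By induction on the labels, $\Phi(-\xi;w)=-\Phi(\xi;w)$ for every $w$. For fixed $(w,t)$, the events $\Phi>t$ and $\Phi<-t$ therefore have equal probability. Evaluating $\Phi$ takes $O(T^2)$ operations, so each of these two classes of events has VC dimension $O(T^3)$.

Each window $\xi_i$ overlaps at most $4T$ others. Partition the sites into at most $4T+1$ classes with disjoint, hence independent, windows. Applying the deviation bound in each class and then Cauchy–Schwarz gives $\mathbb E\Delta=O(T^2/\sqrt k)$, where

$$\Delta=\sup_{w,t}\frac1k\Big|\#\{i:\Phi(\xi_i;w)>t\}-\#\{i:\Phi(\xi_i;w)<-t\}\Big|.$$

If $y\ne0$, rescale it so that $\|y\|^2=k$. The fraction of entries with $|y_i|>t$ is at most $t^{-2}$. Integrating the difference of the two empirical tails gives

$$\Big|\frac1k\sum_iy_i\Big|\le\int_0^\infty\min\{\Delta,t^{-2}\}\,dt=2\sqrt\Delta.$$

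Thus $\cos^2\angle(y,\mathbf1)\le4\Delta$, which also holds when $y=0$. ∎

**Lemma D.2.** *For block-scalar weights, a positive multiple of the first $k$ coordinates of $y_L$ is an odd vector produced by a program of length at most $C_1^L$, with $C_1$ absolute.*

*Proof.* Say that a $k\times k$ matrix is *stored with size $s$* if it equals

$$B+PQ^\top,\qquad B=\sum_{|r|\le s}\operatorname{diag}(b_r)Z^r,$$

where the $b_r$ are even vectors already produced, and $P,Q$ have at most $s$ columns, all odd vectors already produced.

Sums, scalar multiples, transposes and products of matrices of size $s$ can be stored with size $2s$ in $O(s^3)$ steps. For products, use

$$(B+PQ^\top)(B'+P'Q'^\top)=BB'+\big(BP'+P(Q^\top P')\big)Q'^\top+P(B'^\top Q)^\top.$$

Multiplication by a banded matrix uses shifts and even coefficients. Each entry of $Q^\top P'$ is the broadcast of a product of two odd vectors. The labels are therefore preserved. At the same cost, we can extract a diagonal as an even vector, broadcast a trace, or apply a stored matrix to an odd vector.

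Let $H_1,H_2,H_3\in\mathbb R^{2d\times k}$ contain the embedded cycle edges and the two families of embedded basis vectors. Their multiplicities are $(m_1,m_2,m_3)=(2,1,1)$, and their $k\times k$ blocks are $0$, $I$ or $(I+Z)/\sqrt2$. Put $\bar g=(0;g)$.

Each layer applies one common matrix to all tokens and then normalizes them. Every token at layer $\ell$ is consequently the normalization of $G_\ell$ times its input, where $G_0=I$ and

$$G_{\ell+1}=G_\ell+V_\ell G_\ell\Omega_\ell G_\ell^\top W_\ell G_\ell,\qquad \Omega_\ell=\sum_{b=1}^3m_bH_b\operatorname{diag}(\omega_b)H_b^\top+\omega_0\bar g\bar g^\top.$$

Here $\omega_b$ is the entrywise reciprocal of the diagonal of $H_b^\top G_\ell^\top G_\ell H_b$, and $\omega_0$ is the reciprocal of $\operatorname{tr}(G_\ell\bar g\bar g^\top G_\ell^\top)$. The convention $1/0=0$ accounts for zero columns.

The blocks of $\bar g\bar g^\top$, the $H_b$ and the weights have size one. A layer uses a bounded number of the operations above on $k\times k$ blocks. It therefore multiplies the size by at most an absolute constant and has cost cubic in the new size. The total cost is at most $C_1^L$. The required vector is a block of $G_L\bar g$, which is odd. ∎

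Since $v=(\mathbf1/\sqrt k;0;0)$, deleting the last $2k$ coordinates of $y_L$ cannot decrease its squared cosine with $v$. The two lemmas give $1-\mathcal L=O(C_1^{2L}/\sqrt k)$, proving Theorem 4.4. ∎

## E Proof of Theorem 4.5

**Step 1: Choosing a basis.** For vectors $u_i\in\mathbb R^d$, $i\in\mathbb Z_k$, define

$$\mathcal F_i^\ell=\operatorname{span}\{V^p(u_i;0),\ V^p(0;u_i):0\le p\le\ell\}.$$

Choose unit vectors $u_i$ successively so that, for all $i\ne j$,

$$f^\top Wf'=0\quad\text{and}\quad\langle f,(0;u_j)\rangle=0\qquad(f\in\mathcal F_i^L,\ f'\in\mathcal F_j^L).\tag{8}$$

Each earlier vector imposes at most $2(2L+2)^2+2(2L+2)\le10(L+1)^2$ homogeneous linear conditions on the next. The assumption on $d$ guarantees a nonzero solution. The second condition in (8) makes the $u_i$ orthonormal.

Let $X$ contain $n/k$ copies of each $(u_i+u_{i+1})/\sqrt2$, and take $a=u_0$. The leading eigenvector is $v=k^{-1/2}\sum_iu_i$. The eigenvalues on the span of the $u_i$ are proportional to $\cos^2(\pi j/k)$, which gives the stated gap and overlap.

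**Step 2: Locality.** Give each token $(u_i+u_{i+1})/\sqrt2$ the centre $i+1/2$ on the cycle, and give the query the centre $0$. We claim that after $\ell$ layers each token lies in the sum of the spaces $\mathcal F_i^\ell$ with $i$ within distance $3^\ell/2$ of its centre.

This holds initially. A token $z$ is updated to a multiple of

$$z+\sum_{z'}(z'^\top Wz)\,Vz'.$$

By (8), a coefficient vanishes unless the two centres are within distance $3^\ell$. The new radius is at most $3^\ell+3^\ell/2=3^{\ell+1}/2$, which proves the claim.

The second condition in (8) now shows that $\langle y_L,u_j\rangle$ is nonzero for at most $3^L$ indices. Cauchy–Schwarz gives $\langle y_L,v\rangle^2\le3^L\|y_L\|^2/k$. ∎

## F Auxiliary Lemmas

**Lemma F.1.** *Let $c$ be a coordinate of a uniform unit vector in $\mathbb R^d$. For $s>0$,*

$$\mathbb P(|c|\le s)\le s\sqrt d,\qquad \mathbb E\min\{1,s^2/c^2\}\le2s\sqrt d.$$

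*Proof.* For $d\ge3$, the density of $c$ is at most

$$\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\le\sqrt{\frac{d}{2\pi}}\le\frac{\sqrt d}2.$$

Integrate this bound, using $\int_{\mathbb R}\min\{1,s^2/c^2\}\,dc=4s$. ∎

**Lemma F.2.** *If $S$ has relative eigengap $\gamma>0$, then $L$ steps of the power method have loss at least $1/3$ whenever $L\le1/(2\gamma)$.*

*Proof.* Put $s=(1-\gamma)^L\ge1/2$. The squared sine is at least $s^2c_2^2/(c_1^2+s^2c_2^2)$, where $c_1,c_2$ are the first two eigenbasis coordinates of $a$. The direction of $(c_1,c_2)$ is uniform on the circle, so this ratio has expectation $s/(1+s)\ge1/3$. ∎

## References

- Cheng, X., Carin, L. and Sra, S. (2025). Graph transformers dream of electric flow. *ICLR*. arXiv:2410.16699.
- Chiang, D. and Cholak, P. (2022). Overcoming a theoretical limitation of self-attention. *ACL*.
- Farhi, E., Goldstone, J., Gutmann, S. and Sipser, M. (1999). Bound on the number of functions that can be distinguished with $k$ quantum queries. *Physical Review A* 60.
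- Gatmiry, K., Saunshi, N., Reddi, S. J., Jegelka, S. and Kumar, S. (2024). On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698.
- Giannou, A. et al. (2023). Looped transformers as programmable computers. *ICML*. arXiv:2301.13196.
- Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- He, Y., Cao, Y., Chen, H.-Y., Wu, D., Fan, J. and Liu, H. (2025). Learning spectral methods by transformers. arXiv:2501.01312.
- Li, C. and Altafini, C. (2026). Analogies between transformer layers and power method. arXiv:2605.25619.
- Merrill, W. and Sabharwal, A. (2024). The expressive power of transformers with chain of thought. *ICLR*.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Ni, Y., Guo, Y., Jia, J. and Huang, L. (2024). On the nonlinearity of layer normalization. *ICML*. arXiv:2406.01255.
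- Parlett, B. N. (1998). *The Symmetric Eigenvalue Problem*. SIAM.
- Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wu, L., Zhang, C. and Cao, Y. (2026). Looped transformers with layer normalization provably learn the power method. arXiv:2606.00605.
- Ye, Q., Fu, D., Jia, R. and Sharan, V. (2025). Transformers provably learn algorithmic solutions for graph connectivity, but only with the right data. arXiv:2510.19753.
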